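# Convex Elicitation Fails in the Plane: Hidden Relaxation and Unbounded Surrogate Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic that minimizes a low-dimensional expected loss need not minimize a convex one. Finocchiaro and Frongillo proved that convexity is essentially free for continuous real-valued statistics on finitely many outcomes, and left the vector-valued case open. We answer it negatively. There is a smooth, identifiable, elicitable map from a closed simplex to $\mathbb R^2$ that cannot be recovered from any two-dimensional convex loss, whatever link is used. When ties are allowed on the boundary of the simplex, the gap is unbounded. We construct smooth planar losses on $n$ outcomes for which every critical point of every expected loss is a global minimum, yet every consistent convex surrogate has dimension at least $(1/3-o(1))\log n/\log\log n$. On countably many outcomes, one such loss has no consistent convex surrogate of finite dimension. Surrogates may be nonsmooth, may have any convex domain, and need not attain their infima. The proof treats a surrogate prediction as a hidden variable and studies the Möbius pair effects of its reduced value. Each level of a nested system of sign patterns forces one more hidden dimension.

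## 1 Introduction

A loss function defines a statistic by minimization. Given losses $\ell_y(r)$ and a distribution $p$ of the outcome $y$, the statistic is a minimizer of $\sum_yp_y\ell_y(r)$. Such a statistic is called *elicitable*. It is *identifiable* if its value is characterized by estimating equations $\sum_yp_yV(r,y)=0$, one for each coordinate of $r$.

Two dimensions measure the cost of this description. The first is the number of coordinates needed by an identifiable elicitable statistic. The second is the number needed by a convex loss, whose minimizer may be decoded by an arbitrary link.

Finocchiaro and Frongillo (2018) showed that, on finitely many outcomes, essentially every continuous real-valued elicitable statistic has a convex loss. They asked about vector-valued statistics. Finocchiaro, Frongillo, and Waggoner (2021) later raised the possibility of a gap between the identifiable and convex dimensions. Their lower bound cannot exhibit one, because every identifiable statistic satisfies its necessary condition.

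Our starting point is the interaction calculus of Li (2026). There, interventions enter an energy affinely and a hidden variable relaxes to its minimum. The reduced value has Hessian $-G^\top H^{-1}G$, and its Möbius pair effects are integrals of this curvature. An expected loss has the same form, with outcome weights as interventions and the prediction as the hidden variable. The rank of the curvature is at most the hidden dimension. Consistency, on the other hand, forces certain pair effects to be positive.

We turn this observation into a lower bound that needs no derivatives. Curvature rank is replaced by the number of directions in which a maximizer of the tilted reduced value can be held in the interior of a set of weights. A sign pattern that cannot be realized by halfspaces raises this number by one. Such patterns can be drawn in arbitrarily small regions of the plane, so the increase can be repeated.

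**Contributions.**

1. We construct a smooth identifiable planar loss whose convex dimension is unbounded on finite outcome sets and infinite on a countable one (Theorem 1).
2. We prove a general lower bound in which nested sign obstructions accumulate (Theorem 2). It applies to calibration and to indirect elicitation.
3. We construct a smooth single-valued statistic on a closed simplex that is elicitable and identifiable in dimension two and has convex dimension at least three (Theorem 3). Convex losses with the same level sets can be forced to have arbitrarily large dimension.

**Scope.** The bounds concern exact consistency. Theorem 1 requires consistency at all distributions, including those of partial support, where the target may have ties. Theorem 3 has no ties.

## 2 Related Work and Problem Position

**Elicitation and identification.** Lambert, Pennock, and Shoham (2008) and Steinwart et al. (2014) characterize continuous real-valued elicitable statistics. Frongillo and Kash (2021) develop elicitation complexity relative to identifiable and convex classes. For vector-valued statistics, Osband's principle relates derivatives of losses to identification functions (Osband, 1985; Fissler and Ziegel, 2016). The rigidity step in Theorem 3 is a distributional form of that integrability argument.

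**Convex surrogate dimension.** Ramaswamy and Agarwal (2016) introduced convex calibration dimension and bounded it through feasible subspaces. The flats bound of Finocchiaro et al. (2021) extends their argument and is the closest earlier result. It says that a convex surrogate of dimension $D$ places, through each distribution, a flat of codimension at most $D$ inside a level set. Proposition 2 below is a version of this known bound. For discrete losses, Finocchiaro et al. (2020) characterize dimension one and obtain further bounds for polyhedral embeddings. For our losses the flats condition holds with $D=2$, while the true dimension is unbounded.

**Sign patterns.** Bounding sign rank by counting is due to Alon, Frankl, and Rödl (1985). Alon, Moran, and Yehudayoff (2016) apply it to signs placed on point–line incidences. Counting also shows that most pseudoline arrangements cannot be straightened (Goodman and Pollack, 1986). Our basic gadget combines these ideas with the grid of Elekes (2002). Chornomaz, Moran, and Waknine (2025) study the related problem of reducing classification to stochastic convex optimization, using Borsuk–Ulam arguments and halfspace representations. The new step here is that obstructions add along a nesting, even when the surrogate reports auxiliary statistics.

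**Hidden relaxation.** The curvature formula is standard parametric sensitivity, which Li (2026) restates from companion work and joins to Möbius effects and observational gauges. We take from that paper the use of reduced values and their pair effects as the observables of a hidden model. Li notes that these observables do not determine the hidden model. We show that they can still exclude all convex models of a given dimension.

## 3 Three Objects for Comparing Losses

### 3.1 Reduced values

Let $\mathcal Y$ be finite or countable. A *weight* is a finitely supported nonnegative vector on $\mathcal Y$. We write $e_y$ for the unit weight at $y$, and $\mathbb R_+^S$ for the weights supported in a finite set $S$. A *loss* is a family of functions $L_y:\mathcal U\to\mathbb R$, each bounded below. Its *reduced value* is
$$
\bar L(p)=\inf_{u\in\mathcal U}p\cdot L(u). \tag{1}
$$

This function is concave and positively homogeneous. It is also continuous on each $\mathbb R_+^S$. Indeed, it is upper semicontinuous as an infimum of linear functions. After adding constants so that $L\ge0$, the inequality $q\ge(1-t)p$ gives $\bar L(q)\ge(1-t)\bar L(p)$, which proves lower semicontinuity.

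A *convex surrogate of dimension $D$* is a loss for which $\mathcal U\subseteq\mathbb R^D$ is nonempty and convex and every $L_y$ is convex. This includes all smaller dimensions.

### 3.2 Pair effects and consistency

The Möbius pair effect of two weights is
$$
\zeta_L(p,q)=\bar L(p+q)-\bar L(p)-\bar L(q)\ge0. \tag{2}
$$
It vanishes exactly when $p\cdot L$ and $q\cdot L$ have a common minimizing sequence.

A surrogate $L$ is *consistent* for a target loss $\ell$ if some map $\pi$, the link, has one of the following properties.

- *Indirect elicitation.* For every $p\ne0$ the infimum (1) is attained, and $\pi$ sends every minimizer of $p\cdot L$ to a minimizer of $p\cdot\ell$.
- *Calibration.* For every $p\neq0$, $\pi$ sends minimizing sequences of $p\cdot L$ to minimizing sequences of $p\cdot\ell$.

The *convex dimension* of $\ell$ is the least dimension of a consistent convex surrogate. We say that $L$ *detects* $\ell$ if $\zeta_L(p,q)=0$ implies $\zeta_\ell(p,q)=0$.

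**Proposition 1 (Consistency preserves interaction).** Every consistent surrogate detects its target.

This is the only consequence of consistency that we use.

### 3.3 The gauge of a convex relaxation

Suppose for the moment that $L$ is smooth and that $p\cdot L$ has an interior minimizer with positive-definite Hessian $H$. If $G$ has columns $\nabla L_y$ at that point, then
$$
\nabla^2\bar L(p)=-G^\top H^{-1}G. \tag{3}
$$
Changes of weight in $\ker G$ produce no hidden response. Duality gives the same conclusion in general.

**Proposition 2 (Nonsmooth gauge).** Let $L$ be a convex surrogate of dimension $D$, and let $p\ne0$ have support $S$. There is a subspace $W\subseteq\mathbb R^S$ of codimension at most $D$ such that $p\in W$ and $\bar L$ is linear on $W\cap\mathbb R_+^S$.

Both propositions are proved in Appendix A.

## 4 Unbounded Convex Dimension

Throughout the paper, put $k=k(D)=8(3D+1)$.

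**Theorem 1 (A planar loss of infinite convex dimension).** There are a countable outcome set $\mathcal Y=\mathcal I\times\{+,-\}$ and $C^\infty$ losses $\ell_y:\mathbb R^2\to[0,\infty)$ with the following properties.

(i) *Identifiability.* For every weight $p$, the function $p\cdot\ell$ attains its minimum. Its minimizers are exactly the solutions of $\sum_yp_y\nabla\ell_y(r)=0$.

(ii) *Regularity.* If the support of $p$ contains two complete pairs $\{(i,+),(i,-)\}$, the minimizer is unique and has positive-definite Hessian.

(iii) *Finite obstructions.* For every $D\ge1$ there is a union of pairs $\mathcal Y_D\subset\mathcal Y$ with
$$
|\mathcal Y_D|\le2(2k^3)^{D+1}
$$
on which $\ell$ has convex dimension greater than $D$.

(iv) *No finite convexification.* On $\mathcal Y$, the loss has no consistent convex surrogate of finite dimension.

The construction is in Section 7 and the proof is in Appendix B.

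**Growth in the number of outcomes.** We have $\log|\mathcal Y_D|\le(3+o(1))D\log D$, and adding outcomes cannot lower the convex dimension. Thus for every large $n$, some restriction to $n$ outcomes has convex dimension at least
$$
\Big(\frac13-o(1)\Big)\frac{\log n}{\log\log n}.
$$

**Failure of the flats bound.** By (i), the weights for which a given report is optimal are cut out by two linear equations. The flats condition therefore holds in dimension two at every distribution. No function of that lower bound can bound the convex dimension from above.

## 5 Nested Conflicts Generate Hidden Dimension

Fix a convex surrogate $L$. A *pin of order $j$* on a finite set $S$ consists of a nonempty compact convex set $K\subset\mathbb R_+^S$ of dimension $j$ and a linear functional $\xi$ such that
$$
\operatorname*{arg\,max}_{q\in K}\{\bar L(q)-\xi(q)\}\subseteq\operatorname{ri}K.
$$
Here $\operatorname{ri}$ denotes relative interior. A single point is a pin of order zero. In the smooth case, a small $j$-dimensional ball on which (3) is negative definite gives a pin of order $j$.

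Now let $\ell\ge0$ be any target loss. A *$D$-gadget over $S$* consists of a finite set $I\times\{+,-\}$ of outcomes outside $S$ and a nonempty finite family $(T_c)_{c\in C}$ of its subsets, subject to three conditions.

- **(G1)** For each $i\in I$, $\inf_r\{\ell_{i,+}(r)+\ell_{i,-}(r)\}>0$.
- **(G2)** For each $c\in C$, the losses indexed by $S\cup T_c$ have a common zero.
- **(G3)** There are no points $u_c\in\mathbb R^D$ and affine functions $A_i$ such that $sA_i(u_c)>0$ whenever $(i,s)\in T_c$.

Every finite $S$ carries a *$D$-tower of height zero*. It carries a $D$-tower of height $t+1$ if there is a $D$-gadget over $S$ for which each $S\cup T_c$ carries a $D$-tower of height $t$.

**Theorem 2 (Accumulation of hidden dimension).** Let $L$ be a convex surrogate of dimension $D$.

(i) *Rank bound.* Every pin has order at most $D$.

(ii) *Increment.* Suppose that $L$ detects $\ell$ and that $S$ has a pin of order $j$. For every $D$-gadget over $S$, some $S\cup T_c$ has a pin of order $j+1$.

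(iii) *Obstruction.* If the empty set carries a $D$-tower of height $D+1$, then $L$ does not detect $\ell$.

The proof is in Appendix A. The mechanism in (ii) is as follows. If the outcomes within each $T_c$ had no interaction in the pinned surrogate, their common approximate minimizers would realize the signs forbidden by (G3). The surrogate must therefore create an interaction among outcomes that the target satisfies simultaneously. This uses one hidden dimension, while the target still has room for the next gadget.

## 6 Single-Valued Statistics on the Closed Simplex

The question of Finocchiaro and Frongillo concerns continuous single-valued statistics. The next result answers it within that class.

**Theorem 3 (A regular statistic with no convex loss in its own dimension).** For every $D\ge2$ there is a $C^\infty$ loss $\tilde\ell$ on $\mathbb R^2$, with $2k^3+5$ outcomes, that has the following properties.

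(i) *Regularity everywhere.* For every weight $p\ne0$, the function $p\cdot\tilde\ell$ has exactly one critical point $\Gamma(p)$. It is the global minimizer and has positive-definite Hessian. The statistic $\Gamma$ is smooth, identifiable, and nowhere locally constant on the closed simplex.

(ii) *Strict gap.* The convex dimension of $\tilde\ell$ is at least three.

(iii) *No convex reparameterization.* No consistent convex surrogate of dimension $D$ satisfies
$$
\zeta_L(p,q)=0\quad\text{whenever }p,q>0\text{ and }\Gamma(p)=\Gamma(q). \tag{4}
$$

Here $p>0$ means full support. Condition (4) holds whenever the set of surrogate minimizers is nonempty and depends only on $\Gamma(p)$. In particular, no injective image of $\Gamma$ in $\mathbb R^D$ is elicited by a convex loss. The proof is in Appendix C.

## 7 Perturbed Lines as a Loss Class

### 7.1 Unrealizable signs

**Proposition 3 (Signed incidences).** There are $2k^3$ points $c$ in the plane, $k^3$ lines $i$ with distinct integer slopes, and signs $s_{ic}$ on their incidences with the following property. No points $u_c\in\mathbb R^D$ and affine functions $A_i$ satisfy $s_{ic}A_i(u_c)>0$ on every incidence.

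A shear adds any prescribed integer to all the slopes. A homothety and a translation then place the points in any nonempty open set without changing the slopes.

### 7.2 Absence of spurious critical points

Call a family of functions
$$
h_i(r)=r_2-\sigma_ir_1-b_i-\varphi_i(r_1)
$$
*admissible* if the $\sigma_i$ are distinct integers, the $\varphi_i$ are smooth and compactly supported, and
$$
\sup|\varphi_i'|\le\frac14,\qquad\sum_i\sup|\varphi_i''|\le\frac1{32}. \tag{5}
$$

**Proposition 4 (Unique relaxation).** Let $E=\sum_i\psi_i(h_i)$ be a finite sum over an admissible family, where each $\psi_i\ge0$ is smooth and $\psi_i''\ge|\psi_i'|$. Suppose that at least two of the $\psi_i$ have positive second derivative everywhere and tend to infinity at $\pm\infty$. Then $E$ has exactly one critical point. It is the global minimizer and has positive-definite Hessian.

Propositions 3 and 4 are proved in Appendix B.

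### 7.3 The nested construction

Let $\Phi(t)=0$ for $t\le0$ and $\Phi(t)=\int_0^te^{v-1/v}\,dv$ for $t>0$. This function is smooth and satisfies $\Phi''\ge\Phi'\ge0$, with $\Phi'>0$ on $(0,\infty)$.

To *install a gadget* in a nonempty open set $O$, place the points of Proposition 3 in $O$ and write the lines as $r_2=\sigma_ir_1+b_i$. For each line choose $\chi_i\in C_c^\infty(\mathbb R)$ equal to $2s_{ic}$ at the abscissa of each incident point $c$. For a small $\delta>0$, put $\varphi_i=\delta\chi_i$ and define
$$
\ell_{i,s}(r)=\Phi\big(\delta+s\,h_i(r)\big),\qquad T_c=\{(i,s_{ic}):c\text{ lies on line }i\}. \tag{6}
$$
One of the numbers $\pm h_i(r)$ is nonnegative, so
$$
\ell_{i,+}+\ell_{i,-}\ge\Phi(\delta)>0. \tag{7}
$$
At an incident point, $\delta+s_{ic}h_i(c)=-\delta$. Hence $c$ has an open neighborhood $O_c\subseteq O$ on which every loss in $T_c$ vanishes.

For each $D$, install a gadget in $\mathbb R^2$, then one in each of its sets $O_c$, and continue until there are $D+1$ levels. Every gadget uses new outcomes. Let $\mathcal Y_D$ be the outcomes of this finite tree, and put $\mathcal Y=\bigcup_D\mathcal Y_D$.

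Perform the installations in a single sequence, with parents before children. Use shears to make all slopes distinct positive integers. At the $m$th installation choose $\delta$ so small that its perturbations satisfy $\sup|\varphi_i'|\le1/4$ and $\sum_i\sup|\varphi_i''|\le2^{-m-5}$. The resulting family is admissible. It stays admissible after adding the three linear functions
$$
\alpha=r_2+r_1,\qquad\beta=r_2+3r_1,\qquad\tfrac12(\alpha+\beta)=r_2+2r_1. \tag{8}
$$

## 8 Discussion, Boundaries, and Conclusion

**What is settled.** The convex elicitation theorem for real-valued statistics does not extend to the plane, even with arbitrary links and nonsmooth losses. Identifiable and convex elicitation complexity differ. For smooth identifiable losses with boundary ties, the convex dimension is not bounded by any function of the report dimension.

**The role of ties.** The towers use distributions for which an open set of reports is optimal. For statistics that are single-valued on the closed simplex, we prove a gap of at least one for general surrogates and an unbounded gap under (4). We do not determine whether the first gap is also unbounded.

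**Quantitative boundary.** With $n$ outcomes, dimension $n-1$ always suffices, by eliciting the distribution itself. The worst case for our class of planar losses lies between order $\log n/\log\log n$ and $n-1$. Our losses are constructed examples and give no new bound for particular statistics such as conditional value at risk.

**Conclusion.** Two estimating equations can characterize every optimum of a smooth loss although no finite-dimensional convex loss recovers those optima. The obstruction lies in the pair effects of the reduced value, so no choice of link removes it.

## 9 Reproducibility Statement

No computation is used. Besides elementary analysis and convexity, the proofs rely on three published results.

- *Conjugates of sums* (Rockafellar, 1970, Theorem 16.4). If finitely many proper convex functions $f_y$ on $\mathbb R^D$ have domains whose relative interiors meet, then $(\sum_yf_y)^*(0)=\min\{\sum_yf_y^*(v_y):\sum_yv_y=0\}$, with the minimum attained.
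- *Minimax* (Fan, 1953). Let $K$ be compact and convex and let $\mathcal U$ be convex. If $f:K\times\mathcal U\to\mathbb R$ is continuous and concave in its first variable and convex in its second, then $\max_K\inf_{\mathcal U}f=\inf_{\mathcal U}\max_Kf$.
- *Sign patterns* (Warren, 1968). For $M\ge v$, any $M$ real polynomials of degree at most two in $v$ variables take at most $(8eM/v)^v$ sign patterns in $\{+,-\}^M$.

## 10 Ethics Statement

The results are mathematical and involve no data or participants.

## Appendix A. Proof of the Accumulation Theorem

### A.1 Proof of Proposition 1

Suppose $\zeta_L(p,q)=0$. We may assume $p,q\ne0$. Every minimizer, or minimizing sequence, for $(p+q)\cdot L$ is then one for both $p\cdot L$ and $q\cdot L$. Its image under the link is a common minimizer, or minimizing sequence, for $p\cdot\ell$ and $q\cdot\ell$. Hence $\zeta_\ell(p,q)=0$. ∎

### A.2 Proof of Proposition 2

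For $y\in S$ let $f_y=p_yL_y$ on $\mathcal U$ and $f_y=+\infty$ elsewhere. These functions have a common domain, and $(\sum_yf_y)^*(0)=-\bar L(p)$. Choose $v_y$ attaining the minimum in the conjugate formula, and put $g_y=v_y/p_y$ and $b_y=-f_y^*(v_y)/p_y$. Then
$$
L_y(u)\ge\langle g_y,u\rangle+b_y,\qquad\sum_yp_yg_y=0,\qquad p\cdot b=\bar L(p).
$$

Let $W=\{q\in\mathbb R^S:\sum_yq_yg_y=0\}$. It contains $p$ and has codimension at most $D$. Every $q\in W\cap\mathbb R_+^S$ satisfies $\bar L(q)\ge q\cdot b$. For small $t>0$ the weight $p-tq$ lies in the same cone, so
$$
p\cdot b=\bar L(p)\ge t\bar L(q)+\bar L(p-tq)\ge t\bar L(q)+(p-tq)\cdot b.
$$
Therefore $\bar L(q)=q\cdot b$. ∎

### A.3 The rank bound

Let $(K,\xi)$ be a pin of order $j>D$, and let $p\in\operatorname{ri}K$ be a maximizer. A coordinate that vanishes at $p$ vanishes on all of $K$. Thus $p\neq0$, and we may take $S$ to be its support.

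The direction space of $K$ has dimension $j$, so it contains a nonzero vector $a$ of the subspace $W$ from Proposition 2. The function $\bar L-\xi$ is affine on the chord $K\cap(p+\mathbb Ra)$ and is maximal at an interior point of that chord. It is therefore constant there. The endpoints of the chord are maximizers outside $\operatorname{ri}K$, a contradiction. This proves Theorem 2(i).

### A.4 The increment

Let $(K,\xi)$ be a pin of order $j$ on $S$, and put $J=I\times\{+,-\}$. For $w\in\mathbb R_+^J$ define
$$
F(w)=\max_{q\in K}\{\bar L(q+w)-\xi(q)\}. \tag{9}
$$
This function is concave. The relative boundary of $K$ is compact and contains no maximizer at $w=0$. By continuity of $\bar L$, there is $\varepsilon>0$ such that all maximizers in (9) lie in $\operatorname{ri}K$ whenever $w\in[0,\varepsilon]^J$. Let $Q_c=[0,\varepsilon]^{T_c}$.

*Case 1: $F$ is not affine on some $Q_c$.* Choose a segment $[w_0,w_1]\subseteq Q_c$ on which $F$ is not affine. Choose a linear functional $\xi'$ such that $F-\xi'$ has equal values at its endpoints. By concavity, $F-\xi'$ attains its maximum over the segment only at interior points.

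The sets $S$ and $T_c$ are disjoint, so $K'=K+[w_0,w_1]$ is a product of dimension $j+1$. Suppose $q+w$ maximizes $\bar L(q+w)-\xi(q)-\xi'(w)$ on $K'$. Then $w$ maximizes $F-\xi'$ on the segment and $q$ is a maximizer in (9). Hence $q+w\in\operatorname{ri}K'$, and we have a pin of order $j+1$ on $S\cup T_c$.

*Case 2: $F$ is affine on every $Q_c$.* We show that this is impossible. Put
$$
\Psi(u)=\max_{q\in K}\{q\cdot L(u)-\xi(q)\}.
$$
The weights in $K$ are nonnegative, so $\Psi$ is convex. The minimax theorem gives
$$
F(w)=\inf_{u\in\mathcal U}\{\Psi(u)+w\cdot L(u)\}. \tag{10}
$$
For $y\in J$ and $\tau>0$ define the convex set
$$
M_y(\tau)=\{u\in\mathcal U:\Psi(u)+\varepsilon L_y(u)\le F(\varepsilon e_y)+\tau\}.
$$

First, for each $c$ and $\tau$, the sets $M_y(\tau)$ with $y\in T_c$ have a common point. For fixed $u$, the excess $w\mapsto\Psi(u)+w\cdot L(u)-F(w)$ is affine and nonnegative on $Q_c$. By (10), some $u$ makes it at most $\tau/2$ at the center of $Q_c$. By central symmetry it is then at most $\tau$ on all of $Q_c$, including every vertex $\varepsilon e_y$.

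Second, suppose that $(i,+)$ and $(i,-)$ each occur in some member of the family. We claim that $M_{i,+}(\tau)$ and $M_{i,-}(\tau)$ are disjoint for small $\tau$. For $s\in\{+,-\}$, let $q_s$ be a maximizer in (9) at $w=\varepsilon e_{i,s}$, and put $p_s=q_s+\varepsilon e_{i,s}$. Every $u\in M_{i,s}(\tau)$ satisfies
$$
p_s\cdot L(u)\le\Psi(u)+\xi(q_s)+\varepsilon L_{i,s}(u)\le F(\varepsilon e_{i,s})+\xi(q_s)+\tau=\bar L(p_s)+\tau.
$$
If the two sets met for every $\tau$, we would have $\zeta_L(p_+,p_-)=0$. But (G2) gives $\bar\ell(p_+)=\bar\ell(p_-)=0$, while (G1) gives $\bar\ell(p_++p_-)>0$. This contradicts detection and proves the claim.

Fix one $\tau$ small enough for all such $i$, and choose $u_c\in\bigcap_{y\in T_c}M_y(\tau)$. If $T_c$ is empty, choose $u_c$ arbitrarily. For each $i$, the finite sets
$$
\{u_c:(i,+)\in T_c\}\quad\text{and}\quad\{u_c:(i,-)\in T_c\}
$$
have disjoint convex hulls. Some affine function $A_i$ is positive on the first and negative on the second; a constant suffices if either is empty. This contradicts (G3) and proves Theorem 2(ii).

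### A.5 Towers

Suppose $L$ detects $\ell$. The set $K=\{0\}$ is a pin of order zero on the empty set. Applying (ii) along a tower of height $D+1$ gives a pin of order $D+1$, contrary to (i). This completes the proof of Theorem 2. ∎

## Appendix B. Proof of the Unbounded Dimension Theorem

### B.1 Proof of Proposition 3

Write $[m]=\{1,\dots,m\}$. Take the points $(x,x')\in[k]\times[2k^2]$ and the lines $x'=ax+b$ with $a\in[k]$ and $b\in[k^2]$. Each line contains $k$ of the points, so there are $M=k^4$ incidences.

The numbers $A_i(u_c)$, one for each incidence, are quadratic polynomials in
$$
v=2k^3D+k^3(D+1)=M/8
$$
variables. By Warren's theorem they take at most $(64e)^v<256^v=2^M$ strict sign patterns. Choose a pattern $(s_{ic})$ that does not occur.

Finally, apply the projective map $(x,x')\mapsto\big(1/(x+k^2),\,x'/(x+k^2)\big)$. It preserves the incidences and sends the line $(a,b)$ to
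$$
r_2=a+(b-ak^2)r_1.
$$
The integers $b-ak^2$ are distinct. ∎

### B.2 Proof of Proposition 4

At a critical point put $w_i=\psi_i'(h_i)$. Since $\partial h_i/\partial r_2=1$, we have $\sum_iw_i=0$. Consider a direction $v=(1,v_2)$ and set
$$
t_i=v_2-\sigma_i-\varphi_i'(r_1),\qquad Q=\sum_i\psi_i''(h_i)\,t_i^2.
$$
By (5), $|t_i-t_j|\ge1/2$ for $i\ne j$. Thus at most one index has $|t_i|<1/4$. Two of the $\psi_i''$ are positive, so $Q>0$.

We claim that $|w_i|\le16Q$ for every $i$. If $|t_i|\ge1/4$, this follows from $\psi_i''\ge|\psi_i'|$. Otherwise every other index has $|t_j|\ge1/4$, and
$$
|w_i|\le\sum_{j\ne i}|w_j|\le16Q.
$$
Consequently
$$
\nabla^2E[v,v]=Q-\sum_iw_i\varphi_i''(r_1)\ge Q-\frac{16Q}{32}>0.
$$
In the remaining direction $(0,1)$, the Hessian equals $\sum_i\psi_i''(h_i)>0$. Every critical point is therefore a nondegenerate local minimum.

For the two distinguished indices, the functions $h_i$ differ by bounded amounts from independent linear forms. Hence $E$ is coercive and has a global minimizer. Every trajectory of the negative gradient flow is bounded, and it converges because critical points are isolated. The basins of the critical points are disjoint open sets covering the connected plane. There is thus exactly one critical point. ∎

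### B.3 Identifiability and regularity

For a weight $p$, equation (6) gives $E:=p\cdot\ell=\sum_i\psi_i(h_i)$, where
$$
\psi_i(t)=p_{i,+}\Phi(\delta_i+t)+p_{i,-}\Phi(\delta_i-t)
$$
and $\delta_i$ is the parameter of the gadget containing $i$. We have $\psi_i''\ge|\psi_i'|$. If both weights of the pair are positive, then $\psi_i''>0$ everywhere and $\psi_i\to\infty$ at $\pm\infty$. Proposition 4 proves Theorem 1(ii).

Now let $p$ be arbitrary and let $r^\circ$ be a critical point of $E$. For $\eta>0$ it is also a critical point of
$$
E+\eta\cosh\big(\alpha-\alpha(r^\circ)\big)+\eta\cosh\big(\beta-\beta(r^\circ)\big).
$$
By Proposition 4 it is the global minimizer of this function. Letting $\eta\downarrow0$ shows that $r^\circ$ minimizes $E$.

It remains to prove attainment. If all outcomes in the support have the same sign $s$, then $E(0,r_2)=0$ when $-sr_2$ is large. Suppose that both signs occur. Let $E_0$ be the convex function obtained from $E$ by replacing each $\varphi_i$ by zero. Then $E=E_0$ for large $|r_1|$, and the sublevel sets of both functions meet every vertical strip in a bounded set.

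The function $E_0$ attains its minimum. Indeed, minimizing it amounts to minimizing $\sum_yp_y\Phi(t_y)$ over vectors $t\ge0$, indexed by the support of $p$, for which some $r$ satisfies
$$
t_{i,s}\ge\delta_i+s(r_2-\sigma_ir_1-b_i)\quad\text{for all }(i,s)\text{ in the support}.
$$
These vectors form a polyhedron, on which the objective is coercive.

If $E$ did not attain its minimum, a minimizing sequence would have $|r_1|\to\infty$. Then $\min E_0\le\inf E$, and $E_0$ would have an unbounded sublevel set. A recession direction of that set is nonvertical, and $E_0$ does not increase along it. Thus $E_0$ has minimizers with arbitrarily large $|r_1|$. At such a point $E=\min E_0\le\inf E$, a contradiction. This proves Theorem 1(i).

### B.4 The dimension bound

Consider the tree for a fixed $D$. Assign $S=\varnothing$ to its root. If a gadget has been assigned $S$, assign $S\cup T_c$ to its child in $O_c$. By induction, all losses in $S$ vanish on the open set in which the gadget is installed.

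Every installed gadget is therefore a $D$-gadget over its assigned set. Condition (G1) is (7), the point $c$ witnesses (G2), and Proposition 3 gives (G3). The tree is a $D$-tower of height $D+1$. Proposition 1 and Theorem 2 exclude a consistent convex surrogate of dimension $D$ on $\mathcal Y_D$.

Each gadget has $2k^3$ outcomes and at most $2k^3$ children, so
$$
|\mathcal Y_D|\le2k^3\sum_{j=0}^D(2k^3)^j\le2(2k^3)^{D+1}.
$$
This proves (iii). A consistent surrogate on $\mathcal Y$ restricts to one on every $\mathcal Y_D$, which proves (iv). ∎

## Appendix C. Proof of the Single-Valued Theorem

### C.1 The loss

Take one installed gadget for the given $D$, with parameter $\delta$. Using (8), put
$$
X=e^\alpha,\qquad Z=e^\beta,\qquad R=X+X^{-1}+Z+Z^{-1}.
$$
The pair $(X,Z)$ is a global coordinate system on the plane. Let $(f_y)$ consist of the $2k^3$ losses of the gadget and the five functions $X,X^{-1},Z,Z^{-1},XZ$. Define
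$$
\tilde\ell_y=f_y+\eta R,
$$
where $\eta>0$ is so small that $\eta R(c)<\Phi(\delta)/2$ at every point $c$ of the gadget. Write $B$ for the reduced value of $\tilde\ell$. Four of the losses sum to $(1+4\eta)R$, so every $f_y$ lies in the linear span of the $\tilde\ell_y$.

For every $p\ne0$, Proposition 4 applies to $p\cdot\tilde\ell$. The profiles attached to $\alpha$ and $\beta$ have the form $ae^t+a'e^{-t}$ with $a,a'>0$. The profile attached to $(\alpha+\beta)/2$ is a nonnegative multiple of $e^{2t}$.

Let $V(r)$ be the matrix with columns $\nabla\tilde\ell_y(r)$. It has rank two, since $X$ and $Z$ lie in the span of the losses. We have $\Gamma(p)=r$ exactly when $V(r)p=0$. The implicit-function theorem shows that $\Gamma$ is smooth, with derivative $-H^{-1}V$ of rank two, where $H$ is the Hessian at the minimizer. As $\Gamma$ is invariant under scaling, this proves (i).

### C.2 Rigidity of the reduced value

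Let $L$ be a consistent convex surrogate satisfying (4). We prove that
$$
\bar L(p)=\lambda B(p)+\kappa\cdot p \tag{11}
$$
for some $\lambda>0$ and some vector $\kappa$.

On the positive orthant $\Gamma$ is a submersion, so its image $\Omega$ is open and connected. For $r\in\Omega$ put $C_r=\{p>0:V(r)p=0\}$.

By homogeneity, a supergradient of $\bar L$ at $p>0$ is a vector $z$ such that $q\cdot z\ge\bar L(q)$ for all weights $q$, with equality at $p$. If $p,q\in C_r$, write $p=tq+q'$ with $t>0$ and $q'\in C_r$. Condition (4) forces equality at $q$ as well. The superdifferential is therefore constant on $C_r$. Let $z(r)$ be its element of least norm. Since $\Gamma$ has smooth local sections, $z$ is Borel and locally bounded on $\Omega$.

Take a smooth local section $p(r)\in C_r$. The function $b(r)=\bar L(p(r))=p(r)\cdot z(r)$ is locally Lipschitz. It satisfies $b(r')\le p(r')\cdot z(r)$, with equality at $r'=r$. Hence $db=z\cdot dp$ almost everywhere, and thus in distributions. The product rule gives
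$$
p\cdot dz=0. \tag{12}
$$
Every smooth section of $\ker V$ is locally a difference of two positive sections, so (12) holds for all such sections.

Fix constant vectors $a_X,a_Z$ with $a_X\cdot\tilde\ell=X$ and $a_Z\cdot\tilde\ell=Z$. Put $\mu=a_X\cdot z$ and $\nu=a_Z\cdot z$. For any constant vector $a$, let $f=a\cdot\tilde\ell$. Then $a-(\partial_Xf)a_X-(\partial_Zf)a_Z$ is a section of $\ker V$, and (12) gives
$$
d(a\cdot z)=(\partial_Xf)\,d\mu+(\partial_Zf)\,d\nu. \tag{13}
$$
Taking the exterior derivative yields $d(\partial_Xf)\wedge d\mu+d(\partial_Zf)\wedge d\nu=0$. The choices $f=X^{-1}$, $f=Z^{-1}$, and $f=XZ$ give, respectively,
$$
\partial_Z\mu=0,\qquad\partial_X\nu=0,\qquad\partial_X\mu=\partial_Z\nu.
$$
Both derivatives of the distribution $\lambda=\partial_X\mu=\partial_Z\nu$ vanish, so $\lambda$ is constant on $\Omega$. Equation (13) becomes $dz=\lambda\,d\tilde\ell$. Thus $z=\lambda\tilde\ell+\kappa$ almost everywhere, for a constant vector $\kappa$.

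Since $\bar L(p)=p\cdot z(\Gamma(p))$ and $\Gamma$ is open, (11) holds on a dense set of positive weights. By continuity it holds for all weights. It follows that $\zeta_L=\lambda\zeta_{\tilde\ell}$. The statistic $\Gamma$ is nonconstant, so some target pair effect is positive. Detection forces $\lambda>0$.

### C.3 Excluding convex reparameterizations

Suppose in addition that $L$ has dimension $D$. By (11), the convex loss $L'=(L-\kappa)/\lambda$ has reduced value $B$. For every nonempty $T_c$, the minimax theorem gives
$$
\inf_u\max_{y\in T_c}L'_y(u)=\max_{p\in\Delta(T_c)}B(p)\le\eta R(c)<\Phi(\delta)/2,
$$
where $\Delta(T_c)$ is the probability simplex on $T_c$. Choose $u_c$ with $L'_y(u_c)<\Phi(\delta)/2$ for all $y\in T_c$.

By (7), every $u$ satisfies
$$
L'_{i,+}(u)+L'_{i,-}(u)\ge B(e_{i,+}+e_{i,-})\ge\Phi(\delta).
$$
The convex sets $\{L'_{i,+}<\Phi(\delta)/2\}$ and $\{L'_{i,-}<\Phi(\delta)/2\}$ are therefore disjoint. For each $i$, an affine function strictly separates the finitely many $u_c$ in the first set from those in the second. This realizes the signs $s_{ic}$ in $\mathbb R^D$, contrary to Proposition 3, and proves (iii).

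### C.4 Excluding dimension two

Let $L$ be a consistent convex surrogate of dimension two, and let $p>0$. Take $W$ from Proposition 2. Every positive $q\in W$ has $\zeta_L(p,q)=0$. Detection and the uniqueness of target minimizers give $\Gamma(q)=\Gamma(p)$.

The positive vectors of $W$ span $W$, so $W\subseteq\ker V(\Gamma(p))$. The first subspace has codimension at most two and the second has codimension exactly two. They are equal, and hence $L$ satisfies (4). Since $D\ge2$, this contradicts (iii). This proves (ii) and completes the proof of Theorem 3. ∎
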